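# Learning Locally Optimal Nonlinear Control from Nonlinear Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent that must control an unknown nonlinear system seen only through high-dimensional observations such as images. The agent has a class of decoders, one of which recovers the latent state, but no model class for the dynamics or the cost. We give an algorithm that learns a locally optimal feedback policy using a number of trajectories polynomial in the latent dimension, the horizon, and the log-size of the decoder class. The system may be open-loop unstable, the noise need not be Gaussian, and no stabilizing controller is supplied. We require smooth, locally invertible dynamics with a bounded controllability index, and a noise level $\sigma$ below a threshold that does not depend on the horizon.

At a nondegenerate optimum, the learned policy's average cost exceeds that of any nearby policy with access to the true state by at most $O(\sigma^4)$. This is the classical accuracy of trajectory optimization when the model and the state are known exactly. We also show that some such conditions are needed: even a known linear system with a known convex cost can require exponentially many trajectories.

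## 1 Introduction

Robots that act from camera images usually have nonlinear dynamics, and many of their tasks are unstable without feedback. A standard recipe is to learn a low-dimensional representation of the images, fit locally linear dynamics in that representation, and run a trajectory optimizer such as iterative LQR (Watter et al., 2015). The recipe is circular. The representation is reliable only where data has been collected, and collecting data along an unstable trajectory requires a reliable representation.

Mhammedi et al. (2020) broke this circle for stable *linear* latent dynamics with Gaussian noise and quadratic costs, a model they called RichLQR. They asked whether such guarantees extend to the locally linear systems used in practice. Later guarantees for general continuous latent dynamics have been exponential in the latent dimension (Song et al., 2024). We answer the question affirmatively, with polynomial sample complexity, whenever the dynamics are close to linear at the scale of the noise.

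### 1.1 Nonlinear Control with Rich Observations

The latent state $x_t\in\mathbb R^{d_x}$, input $u_t\in\mathbb R^{d_u}$, and observation $y_t$ obey
$$x_{t+1}=F_t(x_t,u_t)+w_t,\qquad y_t\sim q_t(\cdot\mid x_t).\tag{1}$$
A policy $\pi$ is judged by its average cost
$$J(\pi)=\mathbb E_\pi\Big[\frac1T\sum_{t=0}^{T-1}c_t(x_t,u_t)\Big].$$
The maps $F_t,c_t,q_t$ and the noise laws are unknown. During training the learner sees observations and incurred costs. It is also given a finite class $\mathscr F$ of maps from observations to $\mathbb R^{d_x}$, about which we make the same assumption as in RichLQR.

**Assumption 1 (Decodability and realizability).** Some $f_\star\in\mathscr F$ satisfies $f_\star(y)=x$ for $q_t(\cdot\mid x)$-almost every $y$, for all $t$ and $x$.

Global optimality is out of reach, since the problem includes minimizing an unknown smooth function. One might expect local optimality to require no further assumptions. Our first theorem shows otherwise, in a setting where every local optimum of the latent problem is global.

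**Theorem (informal).** *There is a known linear system with a known convex cost and horizon about $n$, with dimension and $\log|\mathscr F|$ polynomial in $n$, on which reaching constant suboptimality takes $\Omega(2^n)$ trajectories.*

Appendix A gives the formal statement. The example has large noise in directions that the inputs cannot affect. We therefore study locally controllable systems whose noise is bounded by a small number $\sigma$.

**Our algorithm: RichAtlas.** The algorithm learns a coordinate chart for each time step, identifies the system in those charts, and moves the charts as the trajectory improves. In the theorem below, $L$ is a smoothness bound, $\kappa$ is the controllability index, and $d=d_x+\kappa d_u$. A *plan* is a sequence of nominal states and inputs. Its defect, residual and curvature measure feasibility, first-order optimality and second-order optimality (Definition 1).

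**Theorem 1.1 (Main theorem).** *Let Assumptions 1–4 hold, and let $\tau\in(0,1]$, $\delta\in(0,1)$ and $T>\kappa$. There is a constant $C$, at most a universal power of $dL^\kappa/\tau$, such that the following holds whenever $\sigma\le C^{-2}$. RichAtlas uses at most*
$$C\,T^5\sigma^{-38}\log\frac{T|\mathscr F|}{\sigma\delta}$$
*trajectories. With probability at least $1-\delta$ it returns a policy $u_t=\hat\pi_t(y_t)$ for which there are a plan $(\bar x_t,\bar u_t)$ and multipliers of norm at most $C$ with these properties.*

1. *(Tracking) With probability at least $1-\sigma^6$, an execution of $\hat\pi$ stays within $C\sigma$ of the plan at all times.*
2. *(Stationarity) The plan has defect at most $C\sigma^2$, residual at most $C\sigma$, and curvature at least $-\tau$.*
3. *(Optimality) Let $\mu$ be any causal policy that may observe the latent state, and whose states and inputs stay within $1/C$ of the plan almost surely. Then*
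$$J(\hat\pi)\le J(\mu)+C\sigma^4+\tau\,\mathbb E_\mu\Big[\frac1T\sum_t\|(x_t,u_t)-(\bar x_t,\bar u_t)\|^2\Big].$$
*If the curvature is at least $\tau$, then $J(\hat\pi)\le J(\mu)+C\sigma^4$.*

The noise threshold, the comparison radius and the suboptimality are all independent of $T$. The choice of feedback gains typically affects the cost at order $\sigma^2$, so item 3 says that the feedback is learned nearly optimally along with the nominal trajectory. Since $\sigma$ is only an upper bound, it also serves as the accuracy parameter when the noise is negligible. The algorithm touches $\mathscr F$ only through polynomially many least-squares problems, each over one decoder and $\mathrm{poly}(d)$ real parameters.

### 1.2 Our approach

Phase I builds charts along an arbitrary initial trajectory. Phase II improves the trajectory one short window at a time. Phase III computes the final feedback law. Two obstacles separate this from the state-observed problem.

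**Key challenge: No linear identity.** Mhammedi et al. show that predicting Gaussian inputs from a later observation recovers the state up to a linear map. With nonlinear dynamics this regression is misspecified. Its solution may be a rough function whose error exceeds the noise we hope to correct.

**Our solution: Charts by averaging.** We use that predictor only as a source of labels. From a state $x$, play $\kappa$ random inputs and evaluate the predictor. Controllability makes the expected result $\psi(x)$ a *smooth* function of $x$, however rough the predictor is. Coarse accuracy then suffices to make $\psi$ locally invertible. The rollout thus gives an exactly unbiased measurement of the state in smooth coordinates, under every roll-in policy.

**Key challenge: Escaped trajectories.** On an unstable system, one decoding error can send a trajectory far from the plan, where local models are wrong. If such trajectories form a fraction $\beta$ of the data, least squares may sacrifice a comparable fraction of the good trajectories to fit them. The failure probability can then grow geometrically in time.

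**Our solution: Decoding by patching.** Each candidate decoder may overwrite the current predictor, but only where it believes the state is near the plan and where it disagrees substantially with that predictor. The true decoder's patch ignores escaped trajectories and lowers the loss in proportion to the remaining error. Failure probabilities therefore add across time.

### 1.3 Technical Preliminaries

**Interaction model.** Episodes start at time $-\kappa$. Every policy evaluated by $J$ plays zero before time $0$. During training the learner may choose inputs at all times $-\kappa\le t<T+\kappa$. Given $x_t$, the observation $y_t$ is independent of the past. The learner knows $\sigma$, $\kappa$ and $L\ge2$.

**Assumption 2 (Noise).** The initial state is $x_{-\kappa}=x_{\rm in}+w_{-\kappa-1}$ for a fixed unknown $x_{\rm in}$. Each $w_t$ has a fixed law, is independent of the past and of $u_t$, has mean zero, and satisfies $\|w_t\|\le\sigma$.

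**Assumption 3 (Smoothness).** Each $F_t$ is $C^4$, and each $c_t$ is $C^3$ with values in $[0,1]$. Their derivatives of positive order, up to these orders, have operator norm at most $L$.

**Assumption 4 (Local invertibility and controllability).** Everywhere, $\|(\partial_xF_t)^{-1}\|\le L$. The Jacobian of the noise-free state $x_{t+\kappa}$ with respect to $(u_t,\dots,u_{t+\kappa-1})$ everywhere has a right inverse of norm at most $L^\kappa$.

For example, consider $\ddot q=a(q,\dot q)+u$ in any dimension, where $a$ has bounded derivatives. Its Euler discretization with a small step satisfies the conditions on $F_t$ with $\kappa=2$. This includes the inverted pendulum. Exponential dependence on $\kappa$ already arises in linear system identification (Tsiamis and Pappas, 2021).

**Definition 1 (Plans).** A plan consists of $\bar x_0,\dots,\bar x_T$ and $\bar u_0,\dots,\bar u_{T-1}$. At negative times we extend it by the noise-free, zero-input trajectory from $x_{\rm in}$. Given multipliers $\lambda_0,\dots,\lambda_T$ with $\lambda_T=0$, put
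$$\Lambda_t(x,u)=c_t(x,u)+\langle\lambda_{t+1},F_t(x,u)\rangle-\langle\lambda_t,x\rangle .$$

- The *defect* is $\max_t\|F_t(\bar x_t,\bar u_t)-\bar x_{t+1}\|$.
- The *residual* is $\max_{0\le t<T}\|\nabla\Lambda_t(\bar x_t,\bar u_t)\|$.
- The *curvature* is the minimum of $\sum_{t=0}^{T-1}\nabla^2\Lambda_t(\bar x_t,\bar u_t)[\Delta_t,\Delta_t]$ over state-input sequences $\Delta$ of unit $\ell_2$ norm that solve the dynamics linearized along the plan, with zero initial state.

**Asymptotic notation.** We fix constants in the order $s,C_0,C_1,C_2,\ell,C_3,C_4$. The notation $O(\cdot)$ hides a universal power of $dL^\kappa$, and never depends on $\tau$ or on the constants from $C_1$ onward. The notation $O_\star(\cdot)$ may also depend polynomially on those constants and on $1/\tau$. The noise threshold is chosen last, so we freely use $O_\star(\sigma^{k+1})\le\sigma^k$. For a sequence $z=(z_t)$, we write $\|z\|$ for its $\ell_2$ norm. The map $\mathrm{clip}_a$ clips each coordinate to $[-a,a]$.

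### 1.4 Related Work

The closest work is that of Mhammedi et al. (2020), from whom we take the observation model, the prediction of inputs from observations, and the forward-in-time training of decoders. Their guarantee is global and allows unbounded noise and costs, so ours does not formally contain it. Related theory also treats linear latent dynamics (Frandsen and Ge, 2020; Dean and Recht, 2021; Tian et al., 2023, 2026; Lutkus et al., 2026; Toso et al., 2026).

For Lipschitz latent dynamics, Song et al. (2024) obtain global optimality at a cost exponential in the dimension. Amortila, Foster, et al. (2024) show that many tractable latent classes become intractable under rich observations. Embed-to-Control and its successors (Watter et al., 2015; Levine et al., 2020) address our setting without sample complexity guarantees.

Pfrommer et al. (2023) analyze iterative LQR with learned local models. They observe the state, have no process noise, and reach first-order stationarity. Our Phase III is a backward pass of differential dynamic programming (Jacobson and Mayne, 1970). Fourth-order near-optimality under small noise goes back to Fleming (1971); see Wang et al. (2020) for linear feedback.

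The patching procedure combines two known ideas: decision-list updates from multi-group learning (Tosh and Hsu, 2022; Globus-Harris et al., 2022), and the disagreement filter of Amortila, Cao, and Krishnamurthy (2024). The cost in our lower bound is a randomized relative of Nemirovski's (1994) hard function.

## 2 An Algorithm for Nonlinear Control with Rich Observations

> **Algorithm 1: RichAtlas**
>
> **Phase I.** Learn a chart at time $0$. For $t=0,\dots,T-1$, set $\bar u_t=0$ and call Extend$(t)$.
>
> **Phase II.** While the models show a descent direction on a short window, call Move.
>
> **Phase III.** Solve the models' linear-quadratic problem, and learn decoders along the resulting policy.

Every regression uses fresh trajectories. The statements in this section hold on the event that all empirical averages are as accurate as requested. Appendix F bounds the number of samples this takes.

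### 2.1 Predicting Inputs from Outputs: Smooth Charts

Let $m=\kappa d_u$. A *probe at time $t$* plays $(u_t,\dots,u_{t+\kappa-1})=\nu$, where $\nu\in\mathbb R^m$ has density
$$\varphi(\nu)\propto(1-\|\nu\|^2/s^2)_+^4.$$
After rolling in to time $t$ and probing, we solve
$$\min_{f\in\mathscr F,\,M,\,b,\,W}\ \sum_i\big\|W\,\mathrm{clip}_s\big(Mf(y^{(i)}_{t+\kappa})+b\big)-\nu^{(i)}\big\|^2 .\tag{2}$$
Here $M\in\mathbb R^{d_x\times d_x}$, and $W\in\mathbb R^{m\times d_x}$ has orthonormal columns. We call $g=\mathrm{clip}_s(Mf+b)$ the *readout*, and define
$$\psi(x)=\mathbb E\big[g(y_{t+\kappa})\mid x_t=x,\ \text{probe at time }t\big].$$

**Proposition 2.1.** *There is $s\le1/4$ with $1/s=O(1)$ such that the following holds. Suppose the roll-in has $\|x_t-x^\circ\|\le s^2$ with probability at least $1-s^2$, and (2) is solved to excess risk $s^3$. Then $\psi$ is $C^3$ with derivatives $O(1)$ on the ball of radius $s$ around $x^\circ$, and $\|D\psi(x^\circ)^{-1}\|=O(1)$.*

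We will subtract a constant from $g$, and hence from $\psi$, so that $\|\psi(x^\circ)\|\le\sigma$. By the inverse function theorem, $\psi$ then has a zero $\bar x$ with
$$\|\bar x-x^\circ\|=O(\|\psi(x^\circ)\|).\tag{3}$$
Moreover, for some $C_0=O(1)$, it is a *chart centered at $\bar x$*. This means that it is a diffeomorphism on the ball of radius $1/C_0$ around $\bar x$, and the first three derivatives of $\psi$ and $\psi^{-1}$ are bounded by $C_0$. All readouts take values in $[-1,1]^{d_x}$.

### 2.2 Decoding by Patching

Let $\psi_t$ be a chart centered at $\bar x_t$, with readout $g_t$. Fix any roll-in policy and a radius $r\in[\sigma,1/C_0]$. Set
$$\eta=C_0r^3,\qquad\beta=\sigma^6/T,\qquad\gamma=\eta^2\beta.$$
A probe supplies the label $Z=g_t(y_{t+\kappa})$ for the observation $y_t$.

A *patch* is a triple $(f,b,P)$ with $f\in\mathscr F$, $b\in\mathbb R^{d_x}$, and $P$ a quadratic map. It changes a predictor $\hat\psi$ to $h(y)=\mathrm{clip}_1P(f(y)-b)$ on the set
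$$\{y:\ \|f(y)-b\|\le r,\ \ \|h(y)-\hat\psi(y)\|>3\eta\},\tag{4}$$
and leaves it unchanged elsewhere.

The procedure **Decode** starts from $\hat\psi=0$. In each round it estimates, to accuracy $\gamma$, the decrease in square loss produced by every patch. It applies the best patch if the estimated decrease is at least $2\gamma$, and otherwise stops.

**Proposition 2.2.** *Decode stops after $O(1/\gamma)$ rounds. Under the given roll-in,*
$$\mathbb P\big(\|x_t-\bar x_t\|\le r\ \text{ and }\ \|\hat\psi(y_t)-\psi_t(x_t)\|>4\eta\big)\le\beta .$$

The bound does not depend on how often the roll-in leaves the ball.

### 2.3 Phase I: Building an Atlas

Given charts and nominal inputs, we use coordinates $z_t=(\xi_t,v_t)=(\psi_t(x_t),u_t-\bar u_t)$. The transition, mean transition and cost become
$$\Phi_t(z,w)=\psi_{t+1}\big(F_t(\psi_t^{-1}(\xi),\bar u_t+v)+w\big),\qquad \mathsf F_t(z)=\mathbb E\,\Phi_t(z,w_t),$$
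$$\mathsf c_t(z)=c_t(\psi_t^{-1}(\xi),\bar u_t+v).$$

An *atlas through time $n$* consists of readouts $g_0,\dots,g_n$, together with inputs $\bar u_t$ and quadratic models $\hat F_t,\hat c_t$ for $t<n$. We write $[A_t\ B_t]=D\hat F_t(0)$. The atlas is *valid* if:

- **(V1)** each $\psi_t$ is a chart, centered at some point $\bar x_t$;
- **(V2)** $\|D^j(\hat F_t-\mathsf F_t)(0)\|$ and $\|D^j(\hat c_t-\mathsf c_t)(0)\|$ are at most $C_1\sigma^{3-j}$ for $j=0,1,2$;
- **(V3)** the plan $(\bar x_t,\bar u_t)$ has defect at most $C_2\sigma^2$ through time $n$.

The learner never knows the centers $\bar x_t$. Given gains $K_t$ and offsets $k_t$, it runs the policy
$$u_t=\bar u_t+k_t+K_t\hat\psi_t(y_t).\tag{5}$$
The decoders $\hat\psi_0,\hat\psi_1,\dots$ are learned in order by Decode on this policy's own roll-in, with the radius $r$ of Lemma C.3. The *tracker* is the case where $k_t=0$ and $K_t$ are the LQR gains of $(A_t,B_t)$ for the stage cost $\|z_t\|^2$.

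The *design* for time $t$ follows the tracker until time $t-\kappa$. It then plays $u_j=\bar u_j+\sigma\zeta_j$ for $t-\kappa\le j\le t$, where $\zeta$ has independent coordinates uniform on $[-1,1]$.

- **Fit$(t,g)$.** Learn $\hat\psi_t$ under the design, with $r=O(\sigma)$ as in Lemma D.2. Run the design followed by a probe at time $t+1$. Regress $g(y_{t+1+\kappa})$ and the cost at time $t$ on $(\hat\psi_t(y_t),v_t)$, using quadratics with coefficients $O(1)$, to excess risk $\sigma^6$. Call the results $\hat F_t$ and $\hat c_t$.
- **Extend$(t)$.** Learn $g_{t+1}$ from (2), rolling in with the design. Call Fit$(t,g_{t+1})$. Subtract $\hat F_t(0)$ from both $g_{t+1}$ and $\hat F_t$.

The first readout $g_0$ is learned with the zero-input roll-in. We center it by subtracting its mean, estimated to accuracy $\sigma^2$.

**Theorem 2.3 (Guarantee for Phase I).** *The initial atlas through time $0$ is valid. Given a valid atlas through time $t$ and any $\bar u_t$, Extend produces a valid atlas through time $t+1$. In both cases the new defect is $O(\sigma^2)$.*

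### 2.4 Phase II: Improving the Plan

A *path* is a solution of $\xi_{t+1}=A_t\xi_t+B_tv_t$. A *variation* is a path $(z_t)_{0\le t<T}$ with $\xi_0=0$. It is *short* if it vanishes outside a window $[t_0,t_1)$ with $\kappa\le t_1-t_0\le\ell$.

The *return path* from $\xi$ at time $t$ uses the least-norm inputs that reach $0$ at time $t+\kappa$, and stays there. If fewer than $\kappa$ steps remain, it uses zero inputs. Define $p_T=0$, and define $p_t$ by
$$\langle p_t,\xi\rangle=\sum_{j\ge t}\langle\nabla\hat c_j(0),z_j\rangle,$$
where $z$ is the return path from $\xi$. The model Lagrangian is
$$\mathcal L_t(z)=\hat c_t(z)+\langle p_{t+1},\hat F_t(z)\rangle-\langle p_t,\xi\rangle=:\mathcal L_t(0)+\langle\epsilon_t,z\rangle+\tfrac12z^\top H_tz .$$
Write $H(z)=\sum_tz_t^\top H_tz_t$ and $\tau_0=\tau/(2C_0^2)$. Phase II repeats the following.

1. If a short unit variation $z'$ has $\langle\epsilon,z'\rangle\le-C_3\sigma$, call Move$(\sigma z')$.
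2. Otherwise, if a short unit variation $z'$ has $H(z')\le-\tau_0/2$, choose its sign so that $\langle\epsilon,z'\rangle\le0$ and call Move$(C_4\sigma z')$.
3. Otherwise, stop.

On each window, these tests are a projection and an eigenvalue computation.

**Move$(z^1)$.** Let $[t_0,t_1)$ be the window of $z^1$. Let $z^2$ be the solution given by Lemma C.1(b) for the forcing $\hat F_t(z_t^1)-[A_t\ B_t]z_t^1$. The *target* is $z=(\xi,v)=z^1+z^2$.

Save the old atlas and its tracker gains $K_t$. Truncate the atlas to time $t_0$ and set $\hat\xi_{t_0}=0$. For $t=t_0,\dots,t_1-1$:

- Set the new nominal input to the old one plus $v_t+K_t(\hat\xi_t-\xi_t)$.
- Call Fit with the *old* readout $g_{t+1}$. Let $\hat\xi_{t+1}$ be the constant term of the fitted transition.
- If $t+1=t_1<T$, keep this fit and reattach the old atlas from time $t_1$ onward. Otherwise call Extend$(t)$.

The second step locates each new center in the old chart. This keeps instability from amplifying centering errors.

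**Theorem 2.4 (Guarantee for Phase II).** *Phase II stops after at most $T/\sigma^2$ moves. The final atlas is valid, $\|\epsilon_t\|=O_\star(\sigma)$ for all $t$, and $H(z)\ge-\tau_0\|z\|^2$ for every variation $z$.*

### 2.5 Phase III: Feedback Along the Optimized Path

Set $\vartheta=0$ if $H(z)\ge\tau_0\|z\|^2$ on all variations, and $\vartheta=2\tau_0$ otherwise. Starting from $V_T=0$, compute
$$V_t(\xi)=\min_v\Big\{\langle\epsilon_t,z\rangle+\tfrac12z^\top(H_t+\vartheta I)z+V_{t+1}(A_t\xi+B_tv)\Big\}.\tag{6}$$
The minimizer has the form $v=k_t+K_t\xi$. The output $\hat\pi$ is the policy (5) with these gains and offsets.

**Theorem 2.5 (Guarantee for Phase III).** *The policy $\hat\pi$ stays within $O_\star(\sigma)$ of the plan with probability at least $1-\sigma^6$. There is $\rho$ with $1/\rho=O_\star(1)$ such that every causal policy $\mu$ that almost surely stays within $\rho$ of the plan satisfies*
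$$J(\hat\pi)\le J(\mu)+O_\star(\sigma^4)+\frac{\vartheta}{2T}\,\mathbb E_\mu\|z\|^2 .$$

## 3 Discussion

For smooth, locally controllable systems with small noise, rich observations do not obstruct local trajectory optimization. Three limitations remain.

- **Noise.** The threshold is inverse polynomial in the dimension, and the initial state must be concentrated at the same scale. Our lower bound shows that some restriction is needed, but not that each of our assumptions is.
- **Rates.** We have not optimized the exponents.
- **Computation.** The least-squares problems are nonconvex and have more structure than regression over $\mathscr F$ itself. We do not know whether a plain regression oracle suffices.

## A Lower Bound for Linear Dynamics with Convex Costs

Symbols in this appendix are local to it.

**Theorem A.1.** *For every $n\ge1$ there are a linear system $x_{t+1}=x_t+B_tu_t+w_t$ of dimension $\mathrm{poly}(n)$ with independent bounded noise, a convex terminal cost $c(x_{n+1})$, and a class $\mathscr F$ with $\log_2|\mathscr F|=128n^3$, such that the following holds. The optimal cost is $0$. For every learner that knows the latent problem and uses at most $2^n/15-1$ trajectories, there is an observation map satisfying Assumption 1 under which its policy has expected cost at least $1/4$.*

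**Proof.** *The latent problem.* Let $m=128n^3$. Let $\theta_0,\dots,\theta_n$ be uniform on $\{\pm1\}^m$ and let $a_1,\dots,a_n$ be uniform on $[0,1)$, all independent. The state has one register for each $\theta_j$, $a_j$ and $u_j\in\mathbb R^m$. Initially only $\theta_0$ is filled. Step $j$ writes $u_j$ into its register, and for $j<n$ the noise writes $(a_{j+1},\theta_{j+1})$.

Let $e_i$ be the $\ell_1$ distance from $u_i$ to $[-1,1]^m$. The cost
$$c=\max_{0\le j\le n}\Big\{\frac{\|u_j-\theta_j\|_1+\sum_{i\ne j}e_i}{m}-\frac1{2n}\sum_{i>j}a_i\Big\}$$
is convex in the state and nonnegative. It vanishes when $u_j=\theta_j$ for all $j$.

Put $h_j=\frac{2n}m\langle\theta_j,\mathrm{clip}_1u_j\rangle$, $S_0=h_0$, and $S_j=\min(S_{j-1}+a_j,h_j)$. Then
$$c=1-\frac{S_n}{2n}+\frac1m\sum_ie_i,\qquad S_n\le h_0+n .$$

*The observations.* Fix a key $k\in\{\pm1\}^m$. Let $b_j=(S_{j-1}+a_j)\bmod1$, and let $j^*$ be the first $j\ge1$ with $b_j\in[1/4,3/4)$. Set $\chi_j=k\odot\theta_j$ (the coordinatewise product) for $j<j^*$, and $\chi_j=\theta_j$ for $j\ge j^*$. The observation lists the past inputs and all the $b_j$ and $\chi_j$ so far. It is a function of the state.

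Given $k$, the state can be recovered from the observation recursively. This defines a decoder $f_k$, and we take $\mathscr F=\{f_k\}$. For every key, each new $b_j$ and $\chi_j$ is uniform and independent of the past.

*The cost rarely reveals the key.* Call an episode *good* if $j^*\le n$ and $|h_j|\le1/4$ for all $j<j^*$. In a good episode, induction gives $|S_j|\le1/4$ for $j<j^*$. So $S_{j^*-1}+a_{j^*}$ lies in $[-1/4,5/4)$ and has fractional part in $[1/4,3/4)$. It therefore equals $b_{j^*}$. From then on $\theta_j=\chi_j$, so $S_{j^*},\dots,S_n$ and the cost can be computed without the key.

Draw $k$ uniformly. Consider a simulation that supplies uniform $b_j$ and $\chi_j$ and reports this key-free cost, or $0$ if $j^*>n$. It can be coupled to agree with the real interaction until the first episode that is not good. The simulated transcript is independent of $k$. Hence, given the transcript, each $\theta_j=k\odot\chi_j$ with $j<j^*$ is uniform. By Hoeffding's inequality, an episode fails to be good with probability at most
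$$2^{-n}+2(n+1)e^{-m/(128n^2)}\le5\cdot2^{-n}.$$

With probability at least $2/3$, all training episodes and one evaluation episode are good. In that case the evaluation cost is at least $1-(n+1/4)/(2n)\ge3/8$. The expected cost is thus at least $1/4$ on average over $k$, and so also for some fixed $k$. ∎

## B Learning Theory Tools

**Lemma B.1.** *For each regression in the algorithm, $O(\gamma^{-2}\log(2|\mathscr F|/\delta'))$ samples make all empirical losses accurate to within $\gamma$, with probability at least $1-\delta'$.*

**Proof.** Goldberg and Jerrum (1995) prove the following. If a family of sets has $k$ real parameters and a membership test using $t$ arithmetic operations and comparisons, then its VC dimension is at most a universal multiple of $kt$.

Fix $f$. Each of our losses is bounded by $O(1)$ and has $\mathrm{poly}(d)$ parameters. It is computed in $\mathrm{poly}(d)$ such operations from $f(y)$, the label, the input, and the value of the previously fixed predictor. Its sublevel sets therefore have VC dimension $\mathrm{poly}(d)$. Apply the VC inequality, integrate over the level, and take a union bound over $f$. ∎

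**Proof of Proposition 2.2.** The initial risk is at most $d_x$, and each accepted patch lowers it by at least $\gamma$. This bounds the number of rounds.

At termination, consider the patch with $f=f_\star$, $b=\bar x_t$, and $P$ the second-order Taylor polynomial of $\psi_t$ at $\bar x_t$. Let $\mathcal E$ be its set (4). Whenever $\|x_t-\bar x_t\|\le r$, we have $\|h(y_t)-\psi_t(x_t)\|\le\eta$. On $\mathcal E$ we therefore have $\|\hat\psi(y_t)-\psi_t(x_t)\|>2\eta$.

Since $\mathbb E[Z\mid x_t,y_t]=\psi_t(x_t)$, this patch lowers the risk by
$$\mathbb E\big[\mathbf 1_{\mathcal E}\big(\|\hat\psi-\psi_t\|^2-\|h-\psi_t\|^2\big)\big]\ge3\eta^2\,\mathbb P(\mathcal E).$$
The procedure stopped, so this is at most $3\gamma$. Hence $\mathbb P(\mathcal E)\le\beta$. Inside the ball but outside $\mathcal E$, the error is at most $4\eta$. ∎

## C Linear Control Theory

Fix a valid atlas through time $n$, take paths and variations over this horizon, and let $D_t=D\psi_t(\bar x_t)$. On a ball of radius $1/O(1)$, the maps $\Phi_t,\mathsf F_t,\mathsf c_t$ are $C^3$ with derivatives $O(1)$. Since $C_1\sigma\le1$ and $C_2\sigma\le1$, validity gives
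$$\Phi_t(0,w_t)=O(\sigma),\qquad\partial_z\Phi_t(z,w_t)=[A_t\ B_t]+O(\sigma+\|z\|),\tag{7}$$
$$[\,D_{t+1}^{-1}A_tD_t\ \ \ D_{t+1}^{-1}B_t\,]=DF_t(\bar x_t,\bar u_t)+O(\sigma).\tag{8}$$
Because the noise has mean zero, $\mathsf F_t(0)$ and $\hat F_t(0)$ are $O(C_2\sigma^2)$. Taylor's theorem and (V2) also give, for $j\le2$,
$$\|D^j(\hat F_t-\mathsf F_t)(z)\|+\|D^j(\hat c_t-\mathsf c_t)(z)\|=O_\star\big((\sigma+\|z\|)^{3-j}\big).\tag{9}$$

**Lemma C.1 (Steering).**

*(a) Any $\xi$ can be steered to any $\xi'$ in $\kappa$ steps by a path of norm $O(\|\xi\|+\|\xi'\|)$. Return paths have norm $O(\|\xi\|)$.*

*(b) On any window of length at least $\kappa$, the system $\xi_{t+1}=A_t\xi_t+B_tv_t+o_t$ has a solution with zero state at both ends and $\|z\|=O(\|o\|)$.*

*The same holds for the true dynamics linearized along the plan.*

**Proof.** Over $\kappa$ steps, the plan is within $O(\sigma)$ of an exact noise-free trajectory. Conjugate the model by the $D_t$, and use (8) and Assumption 4. For both linear systems, the $\kappa$-step controllability matrix has a right inverse of norm $O(1)$. Products of at most $2\kappa$ state matrices also have norm $O(1)$. This proves (a).

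For (b), cut the window into blocks with lengths in $[\kappa,2\kappa)$. Use the last $\kappa$ inputs of each block to bring the state to zero. ∎

**Lemma C.2 (Riccati bounds).** *Let $Q_t$ be symmetric with $\|Q_t\|\le h$, and suppose $\sum_tz_t^\top Q_tz_t\ge\|z\|^2/h$ on variations. Then $\sum_{j\ge t}z_j^\top Q_jz_j$ has a unique minimizer among paths from $\xi_t=\xi$. It is generated by gains $K_j$ and has value $\xi^\top P_t\xi$. The input weight $\Sigma_t=Q_t^{vv}+B_t^\top P_{t+1}B_t$ satisfies $\Sigma_t\succeq I/h$.*

*Moreover, there are $N=O(\mathrm{poly}(h))$ and norms $|\cdot|_t$, for $t<n$, such that $\|K_t\|,\|P_t\|\le N$ and*
$$\|\xi\|\le|\xi|_t\le N\|\xi\|,\qquad|(A_t+B_tK_t)\xi|_{t+1}\le(1-1/N)\,|\xi|_t .\tag{10}$$

**Proof.** Every path from $\xi$ has the form $z^0+z^1$, where $z^0$ is the return path and $z^1$ is a variation. The objective is strongly convex in $z^1$. So the minimizer is unique and linear in $\xi$, and dynamic programming gives the gains.

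Comparing with $z^1=0$ gives $\|z^1\|^2/h\le2h\|z^0\|\|z^1\|$. The optimal path therefore has norm at most $N_0\|\xi\|$, with $N_0=O(h^2)$. This bounds $K_t$ and $P_t$.

Let $|\xi|_t$ be the norm of the optimal path. Its tail is also optimal, so
$$|(A_t+B_tK_t)\xi|_{t+1}^2\le|\xi|_t^2-\|\xi\|^2\le(1-N_0^{-2})\,|\xi|_t^2 .$$
Finally, $v^\top\Sigma_tv$ is the objective value of a variation with input $v$ at time $t$. It is thus at least $\|v\|^2/h$. ∎

**Lemma C.3 (Tracking).** *Take these gains with $h=O_\star(1)$, and offsets with $\|k_t\|\le\bar k=O_\star(\sigma)$. Write $e_t=v_t-k_t-K_t\xi_t$. If $\|e_j\|\le\sigma$ for all $j<t$, then the states through time $t$ and the inputs before time $t$ are within $r=\mathrm{poly}(N)\,O(\sigma+\bar k)$ of the plan. The policy (5) has $\|e_j\|=O_\star(\sigma^3)$ for all $j<t$, except with probability $t\beta$.*

**Proof.** Initially $\|x_0-\bar x_0\|=O(\sigma)$. By (7) and (10),
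$$|\xi_{j+1}|_{j+1}\le(1-1/N)\,|\xi_j|_j+N\,O(\sigma+\bar k+\|z_j\|^2).$$
Inductively $\|z_j\|=O_\star(\sigma)$. So $\|z_j\|^2\le\sigma$, and the next state lies in its chart. Summing the geometric series proves the first claim, with (7) covering the last step when $t=n$.

For (5), consider the first time a decoder errs by more than $4\eta$. The earlier errors $e_j$ have norm at most $4N\eta=O_\star(\sigma^3)$, so the state is within $r$ of the plan. By Proposition 2.2, each time contributes probability at most $\beta$. ∎

For the tracker, $h=1$ and $\bar k=0$, so $r=O(\sigma)$.

## D Proofs for Phase I

### D.1 Proof of Proposition 2.1

Until $s$ is fixed at the end of this proof, $O(\cdot)$ is uniform in $s$. We assume $\sigma\le s^2$.

The variable $\iota=1-\|\nu\|^2/s^2$ has law $\mathrm{Beta}(5,m/2)$, so $\mathbb E\,\iota^{-3}=O(1)$. Also $\|D^j\varphi\|=O(\varphi\,s^{-j}\iota^{-j})$ for $j\le3$. Therefore
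$$\int\|D^j\varphi\|=O(s^{-j}),\qquad\int\frac{\|\nabla\varphi\|^2}{\varphi}=O(s^{-2}).\tag{11}$$

Let $G(x,\nu,\mathbf w)$ be the state after a probe from $x$ with noise $\mathbf w$. Its first four derivatives are $O(1)$. Let $G^\circ,\mathsf A,\mathsf B$ be its value, $x$-Jacobian and $\nu$-Jacobian at $(x^\circ,0,0)$. Put $\Pi=\mathsf B^\dagger\mathsf B$ and $S=\mathsf B^\dagger\mathsf A$. By Assumption 4, $S$ has a left inverse of norm $O(1)$. Define
$$\Gamma=\mathsf B^\dagger\big(G(x,\nu,\mathbf w)-G^\circ\big)+(I-\Pi)\nu,\qquad\text{so that}\qquad G=G^\circ+\mathsf B\Gamma .$$

**Lemma D.1.** *Let $s\le1/O(1)$ be small enough, fix $\mathbf w$, and let $\|x-x^\circ\|\le s$.*

*(a) $\Gamma=\nu+S(x-x^\circ)+O(s^2)$.*

*(b) $\Gamma$ has a density $\varphi_x$ that is $C^3$ in $x$, and $\int\|\partial_x^j\varphi_x\|=O(s^{-j})$ for $j\le3$.*

*(c) The law of $\Gamma$ is within total variation $O(s)$ of the law of $\nu+S(x-x^\circ)$.*

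**Proof.** Part (a) is Taylor's theorem.

On a ball of inputs $\nu$ of radius $R=1/O(1)$, we have $\|\partial_\nu\Gamma-I\|\le1/(2m)$. So $\nu\mapsto\Gamma$ is injective there, with Jacobian determinant in $[1/2,2]$. For small $s$, its inverse $\Theta_x$ is defined on the ball of radius $R/4$. The first four derivatives of $\Theta_x(a)$ in $(x,a)$ are $O(1)$. Both laws in (c) are supported in a ball of radius $O(s)<R/4$, and
$$\varphi_x(a)=\varphi(\Theta_x(a))\det\partial_a\Theta_x(a).$$
Its $j$-th derivative in $x$ is bounded by $O(1)\sum_{i\le j}\|D^i\varphi(\Theta_x(a))\|$. Changing variables and applying (11) proves (b).

On the ball of radius $O(s)$, we have $\Theta_x(a)=a-S(x-x^\circ)+O(s^2)$ and $\partial_a\Theta_x=I+O(s)$. Replacing the determinant by $1$ costs $O(s)$ in $L^1$. Next, interpolate linearly between $\Theta_x(a)$ and $a-S(x-x^\circ)$. Each interpolant is injective with determinant at least $1/2$. The remaining $L^1$ distance is thus $O(s^2)\int\|\nabla\varphi\|=O(s)$. ∎

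Let $h(x')$ be the mean of $g(y)$ under $q_{t+\kappa}(\cdot\mid x')$. Then $h=O(s)$ and $\psi(x)=\mathbb E\,h(G^\circ+\mathsf B\Gamma)$. By part (b), $\|D^j\psi\|=O(s^{1-j})$ for $j\le3$. It remains to show that $D\psi(x^\circ)$ is invertible.

Consider the *ideal* experiment in which $x_{t+\kappa}=G^\circ+\mathsf B\nu$. Every loss in (2) is $O(s^2)$. When $\|x_t-x^\circ\|\le s^2$, replacing the label $\nu$ by $\Gamma$ changes the loss by $O(s^3)$. In that case the law of $\Gamma$ is also within total variation $O(s)$ of the law of $\nu$, by (c) and (11). So every candidate's true and ideal risks differ by $O(s^3)$.

In the ideal experiment, the observation depends on $\nu$ only through $\Pi\nu$. Rotational symmetry gives $\mathbb E[\nu\mid\Pi\nu]=\Pi\nu$. The class in (2) contains $\mathsf B^\dagger(f_\star(y)-G^\circ)=\Pi\nu$, with clipping inactive. By Jensen's inequality, the learned solution therefore satisfies
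$$\mathbb E\|e(\nu)\|^2=O(s^3),\qquad\text{where}\quad e(a)=Wh(G^\circ+\mathsf Ba)-\Pi a .$$

Let $\psi^0(x)=\mathbb E\,h\big(G^\circ+\mathsf B(\nu+S(x-x^\circ))\big)$. Differentiating the density, and then using Cauchy–Schwarz and (11), we get
$$W\,D\psi^0(x^\circ)=\Big(\Pi-\int e\,\nabla\varphi^\top\Big)S=S+O(\sqrt s).$$

By (c), $\psi-\psi^0=O(s^2)$ on the ball of radius $s$. Both maps have second derivatives $O(1/s)$. A difference quotient with step $s^{3/2}$ gives $D\psi(x^\circ)-D\psi^0(x^\circ)=O(\sqrt s)$. Hence $W\,D\psi(x^\circ)=S+O(\sqrt s)$. Fixing $s=1/O(1)$ small enough finishes the proof. ∎

### D.2 Proof of Theorem 2.3

**Lemma D.2 (Fit).** *Take a valid atlas through time $t$ and a label $Z=O(1)$. Suppose that near the plan, the mean of $Z$ given the history through $u_t$ is $\mathsf H(z_t)$, where $\mathsf H$ is $C^3$ with derivatives $O(1)$. Then Fit returns $\hat H$ with $\|D^j(\hat H-\mathsf H)(0)\|=O(\sigma^{3-j})$ for $j\le2$.*

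**Proof.** Let $\mathcal G$ be the event that no decoder of the tracker fails before time $t-\kappa$. It is independent of $\zeta$. On $\mathcal G$, Lemma C.3 and the Lipschitz bound on the remaining steps give $\|x_t-\bar x_t\|\le r=O(\sigma)$. Put $\hat z=(\hat\psi_t(y_t),v_t)$. Except with probability $\sigma^6$, the event $\mathcal G$ holds and $\hat z=z_t+O(\sigma^3)$.

Let $P$ be the second-order Taylor polynomial of $\mathsf H$ at $0$. Then $P(\hat z)$ is within $O(\sigma^6)$, in mean square, of the conditional mean of $Z$. By the excess risk bound, so is $\hat H(\hat z)$. Thus $E=\hat H-P$ satisfies $\mathbb E\|E(\hat z)\|^2=O(\sigma^6)$. It suffices to prove that
$$n_E:=\sum_{j\le2}\sigma^j\|D^jE(0)\|=O(\sigma^3).$$

On $\mathcal G$ we have $z_t=z^\circ+\sigma\mathsf M\zeta+O(\sigma^2)$. Here $z^\circ=O(\sigma)$ is the value obtained with the same noise and $\zeta=0$, so it is independent of $\zeta$. The matrix $\mathsf M$ is block diagonal. Its blocks are $D_t$ times the $\kappa$-step controllability matrix, and the identity. Hence $\mathsf M$ has full row rank and $\|\mathsf M^\dagger\|=O(1)$.

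Fix $z^\circ$ and let $\tilde E(\zeta)=E(z^\circ+\sigma\mathsf M\zeta)$. Since $E(\sigma z)=\tilde E(\mathsf M^\dagger(z-z^\circ/\sigma))$, the quantity $n_E$ is at most $O(1)$ times the largest coefficient of $\tilde E$. Expanding the quadratic $\tilde E$ in Legendre polynomials gives $\mathbb E_\zeta\|\tilde E\|^2\ge n_E^2/O(1)$.

We also have $\|\tilde E\|=O(n_E)$ on the cube, and $E(\hat z)=\tilde E(\zeta)+O(\sigma n_E)$ outside the exceptional event. Therefore
$$\mathbb E\|E(\hat z)\|^2\ge n_E^2\big(1/O(1)-O(\sigma)\big),$$
which gives $n_E=O(\sigma^3)$. ∎

We take $C_1$ to be the constant in this lemma.

Now consider Extend$(t)$, and put $x^\circ=F_t(\bar x_t,\bar u_t)$. The design has $\|x_{t+1}-x^\circ\|=O(\sigma)$ except with probability $\sigma^6$, so Proposition 2.1 applies. Lemma D.2 then gives (V2).

After the subtraction, $\mathbb E\,\psi_{t+1}(x^\circ+w_t)=O(\sigma^3)$. Since $w_t$ has mean zero, $\psi_{t+1}(x^\circ)=O(\sigma^2)$. Equation (3) now gives (V1) and a new defect of $O(\sigma^2)$.

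At time $0$, take $x^\circ$ to be the noise-free state. Expanding in the mean-zero noise gives $\mathbb E\,\psi_0(x_0)=\psi_0(x^\circ)+O(\sigma^2)$, and the same argument applies. ∎

## E Proofs for Phases II and III

### E.1 Proof of Theorem 2.4

**Step 1: Move preserves validity.** Models and coordinates in this step refer to the old atlas. We have $\|z^1\|=O_\star(\sigma)$, and Lemma C.1 gives
$$\|z^2\|=O\big(C_2\sqrt\ell\,\sigma^2+\|z^1\|^2\big).$$
The difference $\hat F_t(z_t)-\xi_{t+1}$ equals the quadratic part of $\hat F_t$ at $z_t$ minus its value at $z_t^1$. So the target satisfies
$$\hat F_t(z_t)-\xi_{t+1}=O_\star(\sigma^3).\tag{12}$$

Let $z'_t=(\xi'_t,v'_t)$ be the old coordinates of the new nominal pair $(\bar x'_t,\bar u'_t)$. We show by induction that $\xi'_t-\hat\xi_t$ and $\hat\xi_t-\xi_t$ are $O(\sigma^2)$. Both vanish at $t_0$.

Given the claim through time $t$, the new pair is within $O_\star(\sigma)$ of the old one. So Lemma D.2 applies to the old readout, and
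$$\hat\xi_{t+1}=\mathsf F_t(z'_t)+O(\sigma^3)=\psi_{t+1}\big(F_t(\bar x'_t,\bar u'_t)\big)+O(\sigma^2).\tag{13}$$
When Extend is called, Theorem 2.3 gives $\xi'_{t+1}-\hat\xi_{t+1}=O(\sigma^2)$, with a constant that does not depend on the induction. By (9), (12), (13) and the choice of the new input,
$$\hat\xi_{t+1}-\xi_{t+1}=\hat F_t(z'_t)-\hat F_t(z_t)+O_\star(\sigma^3)=(A_t+B_tK_t)(\hat\xi_t-\xi_t)+O(\sigma^2).$$
The contraction (10) closes the induction, uniformly in the window length.

If $t_1<T$, then $\xi_{t_1}=0$, and (13) shows that the defect at the junction is $O(\sigma^2)$. Let $C_2$ exceed this constant and the one in Theorem 2.3. Every transition in the window has been refit, and the others are unchanged. The new atlas is therefore valid.

**Step 2: If test 1 fails, the residual is small.** Lemma C.1 gives $p_t=O(1)$, and hence $\epsilon_t=O(1)$ and $H_t=O(1)$. By telescoping, every variation satisfies $\langle\epsilon,z\rangle=\sum_t\langle\nabla\hat c_t(0),z_t\rangle$.

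Fix $t$ and a unit vector $(\xi,v)$. Take the path that plays $v$ from $\xi$ and then follows the return path, and subtract the return path from $\xi$. The result is a variation of norm $O(1)$ supported in $[t,t+\kappa]$. By the definition of $p_t$, its linear cost is $\langle\epsilon_t,(\xi,v)\rangle$. So if test 1 finds no direction, then $\|\epsilon_t\|=O(C_3\sigma)$ for all $t$.

**Step 3: If test 2 fails, the curvature is nearly nonnegative.** Let $z$ be a unit variation, and let $\ell\ge4\kappa$ be even. Place cuts at the times in $[\kappa,T-\kappa]$ that lie in one residue class modulo $\ell/2$. For some class, the sum of $\|\xi_t\|^2$ over the cuts is at most $2/\ell$.

At each cut $t$, subtract a variation supported on $[t-\kappa,t+\kappa)$ whose state at time $t$ is $\xi_t$. By Lemma C.1(a), the result $\tilde z$ can be taken to satisfy $\|z-\tilde z\|=O(\ell^{-1/2})$. Its state vanishes at the cuts, so it is a sum of short variations with disjoint supports.

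If test 2 finds no direction, it follows that $H(\tilde z)\ge-\tau_0\|\tilde z\|^2/2$. Hence $H(z)\ge-\tau_0/2-O(\ell^{-1/2})$. Choose $\ell=O(\tau_0^{-2})$ so that this is at least $-\tau_0$.

**Step 4: Each move lowers the cost.** By Step 1 and (9), the plan's total cost $\sum_tc_t(\bar x_t,\bar u_t)$ changes by
$$\sum_{t_0\le t<t_1}\big(\hat c_t(z_t)-\hat c_t(0)\big)+O(\ell\sigma^2).$$
By (12), $\sum_t\mathcal L_t(z_t)$ telescopes to $\sum_t\hat c_t(z_t)+O_\star(\sigma^3)$. The boundary terms vanish because $\xi_{t_0}=0$, and either $\xi_{t_1}=0$ or $p_{t_1}=p_T=0$. Also $\mathcal L_t(0)=\hat c_t(0)+O(C_2\sigma^2)$. The change in cost is therefore
$$\langle\epsilon,z^1\rangle+\langle\epsilon,z^2\rangle+\tfrac12H(z^1)+O(C_2\ell\sigma^2).$$

For a move from test 1, this is at most $-C_3\sigma^2+O(C_2\ell\sigma^2)$. For a move from test 2, Step 2 gives $\langle\epsilon,z^2\rangle=O_\star(\sigma^3)$, so the change is at most $-\tau_0C_4^2\sigma^2/4+O(C_2\ell\sigma^2)$. Choose $C_3$ and $C_4$ so that both bounds are at most $-\sigma^2$. The total cost lies in $[0,T]$, so there are at most $T/\sigma^2$ moves. ∎

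### E.2 Proof of Theorem 2.5

By Theorem 2.4, Lemma C.2 applies to $Q_t=H_t+\vartheta I$ with $h=O_\star(1)$. Let $b_t=\nabla V_t(0)$, and split $\epsilon_t=(\epsilon_t^\xi,\epsilon_t^v)$. The recursion (6) gives
$$b_t=\epsilon_t^\xi+K_t^\top\epsilon_t^v+(A_t+B_tK_t)^\top b_{t+1},\qquad k_t=-\Sigma_t^{-1}(\epsilon_t^v+B_t^\top b_{t+1}).$$
By (10), $b_t$ and $k_t$ are $O_\star(\sigma)$. The tracking claim now follows from Lemma C.3.

**An approximate Bellman equation.** Put $U_t(\xi)=\langle p_t,\xi\rangle+V_t(\xi)$ and $e=v-k_t-K_t\xi$. Define $\mathcal R_t$ by
$$\mathsf c_t(z)+\tfrac\vartheta2\|z\|^2+\mathbb E\,U_{t+1}(\Phi_t(z,w_t))-U_t(\xi)=\tfrac12e^\top\Sigma_te+\mathcal R_t(z).\tag{14}$$
Let $\omega=\Phi_t(z,w_t)-\mathsf F_t(z)$. Completing the square in (6) gives
$$\begin{aligned}\mathcal R_t(z)=\mathcal L_t(0)&+(\mathsf c_t-\hat c_t)(z)+\langle p_{t+1},(\mathsf F_t-\hat F_t)(z)\rangle\\&+\big[V_{t+1}(\mathsf F_t(z))-V_{t+1}(A_t\xi+B_tv)\big]+\tfrac12\,\mathbb E\,\omega^\top P_{t+1}\omega .\end{aligned}$$
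We claim that
$$\|\nabla\mathcal R_t(z)\|=O_\star(\sigma^2+\|z\|^2).\tag{15}$$
For the two model errors, this is (9). The bracket has gradient
$$(D\mathsf F_t-[A_t\ B_t])^\top\nabla V_{t+1}(\mathsf F_t)+[A_t\ B_t]^\top P_{t+1}(\mathsf F_t-A_t\xi-B_tv).$$
Both factors in the first product are $O_\star(\sigma+\|z\|)$, and $\mathsf F_t-A_t\xi-B_tv=O_\star(\sigma^2+\|z\|^2)$. For the last term, $\omega$ and $\partial_z\omega$ are both $O(\sigma)$. This proves (15).

**Comparing policies.** Write $J^\vartheta(\mu)=J(\mu)+\frac\vartheta{2T}\mathbb E_\mu\|z\|^2$. For a policy that stays within $\rho$ of the plan, summing (14) gives
$$T J^\vartheta(\mu)=\mathbb E\,U_0(\xi_0)+\mathbb E_\mu\sum_t\big(\tfrac12e_t^\top\Sigma_te_t+\mathcal R_t(z_t)\big).\tag{16}$$

Let $\mu^0$ be the state-feedback policy with $e_t=0$. Its trajectory satisfies $z^0_t=O_\star(\sigma)$ by Lemma C.3. Run $\mu$ and $\mu^0$ on the same noise, and let $\Delta=z-z^0$. By (7), the state difference starts at zero and obeys
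$$\Delta^\xi_{t+1}=(A_t+B_tK_t)\Delta_t^\xi+B_te_t+O(\rho\|\Delta_t\|).$$
By (10) and Young's convolution inequality, $\|\Delta\|\le O_\star(\|e\|+\rho\|\Delta\|)$. For small $\rho$ this gives $\|\Delta\|=O_\star(\|e\|)$. Then (15) yields
$$\sum_t|\mathcal R_t(z_t)-\mathcal R_t(z_t^0)|\le O_\star\Big(\sum_t\big(\sigma^2\|\Delta_t\|+\|\Delta_t\|^3\big)\Big)\le O_\star\big(\sqrt T\sigma^2\|e\|+\rho\|e\|^2\big).\tag{17}$$

Choose $\rho=1/O_\star(1)$ so that the last term is at most $\|e\|^2/(4h)$. Since $\Sigma_t\succeq I/h$, equations (16) and (17) give
$$T\big(J^\vartheta(\mu)-J^\vartheta(\mu^0)\big)\ge\mathbb E\Big[\frac{\|e\|^2}{4h}-O_\star(\sqrt T\sigma^2)\|e\|\Big]\ge-O_\star(T\sigma^4).$$

Finally, let $\tilde\pi$ act as $\hat\pi$ does, except that it uses the true $\xi_t$ whenever the decoder errs by more than $4\eta$. It always has $e_t=O_\star(\sigma^3)$, so it stays near the plan. Equations (16) and (17) give $J^\vartheta(\tilde\pi)\le J^\vartheta(\mu^0)+O_\star(\sigma^5)$.

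The policies $\hat\pi$ and $\tilde\pi$ agree except with probability $\sigma^6$, and costs lie in $[0,1]$. Therefore
$$J(\hat\pi)\le J^\vartheta(\tilde\pi)+\sigma^6\le J^\vartheta(\mu)+O_\star(\sigma^4).\qquad∎$$

## F Proof of the Main Theorem

**Sample complexity.** There are $O_\star(T/\sigma^2)$ calls to Fit and Extend, and each trains at most $T$ decoders. Phase III trains $T$ more. In Decode, $\gamma\ge\sigma^{12}/T$. By Proposition 2.2 and Lemma B.1, each decoder uses $O(T^3\sigma^{-36}\log(2|\mathscr F|/\delta'))$ trajectories. The other regressions are cheaper. There are $O_\star(T^3\sigma^{-14})$ estimation steps in all, and a union bound over them gives the stated count. The algorithm aborts if it exceeds this budget.

**Stationarity.** Take the plan of the final atlas. Its defect is at most $C_2\sigma^2$. Set $\lambda_t=D_t^\top p_t$ and $Y_t=\langle p_t,\psi_t\rangle$, and define
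$$\tilde\Lambda_t=c_t+Y_{t+1}\circ F_t-Y_t.$$
In chart coordinates this function is $\mathsf c_t(z)+\langle p_{t+1},\Phi_t(z,0)\rangle-\langle p_t,\xi\rangle$. Its first two derivatives at $0$ are within $O_\star(\sigma)$ of $\epsilon_t$ and $H_t$. In particular, its gradient is $O_\star(\sigma)$. By the chain rule, its Hessian in latent coordinates is therefore $H_t$ pulled back by $\mathrm{diag}(D_t,I)$, up to $O_\star(\sigma)$.

At the plan, $\nabla\tilde\Lambda_t=\nabla\Lambda_t+O_\star(\sigma^2)$. So the residual is $O_\star(\sigma)$. Along a solution $\Delta$ of the linearized true dynamics,
$$(\nabla^2\tilde\Lambda_t-\nabla^2\Lambda_t)[\Delta_t,\Delta_t]=\nabla^2Y_{t+1}[\Delta^x_{t+1},\Delta^x_{t+1}]-\nabla^2Y_t[\Delta^x_t,\Delta^x_t]+O_\star(\sigma^2\|\Delta_t\|^2).$$
The first two terms on the right telescope to zero, because $\Delta_0^x=0$ and $Y_T=0$.

By (8) and Lemma C.1(b), the maps $\mathrm{diag}(D_t,I)$ carry each such $\Delta$ to within $O(\sigma\|\Delta\|)$ of a model variation, and conversely. They distort norms by a factor of at most $C_0$. This has two consequences.

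- By Theorem 2.4, the curvature is at least $-C_0^2\tau_0-O_\star(\sigma)\ge-\tau$.
- If the curvature is at least $\tau$, then $H(z)\ge(\tau/C_0^2-O_\star(\sigma))\|z\|^2\ge\tau_0\|z\|^2$ on variations. Phase III then sets $\vartheta=0$.

**Tracking and optimality.** Both follow from Theorem 2.5, the second consequence above, and the bound
$$\tfrac\vartheta2\|z_t\|^2\le\tau_0C_0^2\,\|(x_t,u_t)-(\bar x_t,\bar u_t)\|^2\le\tau\,\|(x_t,u_t)-(\bar x_t,\bar u_t)\|^2 .$$

The proof uses a fixed number of constants and smallness conditions. Each is polynomial in $dL^\kappa/\tau$, and none involves $T$. Taking $C$ larger than all of them proves Theorem 1.1. ∎
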